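# Trajectory-Length Laws for Liquid Time-constant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquid time-constant networks (LTCs) were proposed as a more expressive alternative to neural ODEs and continuous-time RNNs (CT-RNNs), with trajectory length as the measure of expressivity. We determine how this measure separates the three models. A circle of random time series is fed to a wide random network of gain σ, and we follow the length of its image at time t. For a Hard-tanh neural ODE the length is only exp(Θ(log² t)). For a CT-RNN it is at most exp(O(t)), at a rate that no gain and no activation with values in [−1, 1] can push past a fixed constant. With ReLU activations, neither model makes the image longer than a circle of the same radius. For an LTC with the same ReLU and the same weights, the state stays bounded and the length is exp(Θ(σ^{2/3} t)). If the gate saturates at M, the rate is Θ(min(σ^{2/3}, M)). All results hold for the initial-value problem, with no assumption that the network reaches a stationary state.

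## 1 Introduction

A time-continuous recurrent network specifies the derivative of its state $x(t)\in\mathbb R^k$ through a preactivation $g(t)$, which is affine in the state and the input. Let $f$ be an activation, $\sigma\ge1$ a gain, and $\varphi(g)=f(\sigma g)$. Neural ODEs (Chen et al. 2018), CT-RNNs (Funahashi and Nakamura 1993) and LTCs (Hasani et al. 2021) take the coordinatewise form $\dot x=F(x,g)$ with, respectively,

$$F=\varphi(g),\qquad F=-x+\varphi(g),\qquad F=-x+\varphi(g)(1-x). \tag{1}$$

Units are chosen so that the leak time-constant $\tau$ and the LTC parameter $A$ equal 1. In the third model, a neuron has the varying time-constant $1/(1+\varphi(g))$.

Universal approximation does not distinguish these models. Hasani et al. therefore asked how expressive neural ODEs are, and where the architectures separate. They proposed the trajectory length of Raghu et al. (2017) as the criterion. We answer both questions for wide random networks. With $\ell(t)$ the length defined in Section 2, the results are as follows.

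| Model | Activation | Trajectory length |
|---|---|---|
| Neural ODE | Hard-tanh | $\log\ell(t)=\Theta(\log^2t)$ |
| CT-RNN | any, with values in $[-1,1]$ | $\log\ell(t)\le O(t)$, uniformly in $f$ and $\sigma$ |
| Neural ODE, CT-RNN | ReLU | $\ell(t)\le2\pi\times$ radius |
| LTC | ReLU | $\log\ell(t)=\Theta(\sigma^{2/3}t)$ |
| LTC | ReLU capped at $M$ | $\log\ell(t)=\Theta(\min(\sigma^{2/3},M)\,t)$ |

**Wide networks.** Section 2 reduces the length to the sensitivity of one neuron in a self-consistent Gaussian field.

**Bounded motion.** Section 3 shows that an LTC neuron travels a bounded distance per unit time at every gain, and that on average few neurons are sensitive.

**Separation.** Section 4 states the growth laws. The main result is Theorem 5: the growth rate of an LTC is unbounded, although its range and average speed are those allowed to a CT-RNN.

**Why this version of trajectory length?** Hasani et al. measure the curve $t\mapsto x(t)$ and state lower bounds that are exponential in the number of solver steps. That curve cannot grow in this way for the exact solution. Its speed is at most 2 per neuron in the first two models when $|f|\le1$, and Section 3 gives a similar bound for LTCs with nonnegative gates. Raghu et al. and Poole et al. (2016) instead measure the image of a curve *of inputs*. The inputs of a recurrent network are time series, so we take a circle of time series and let elapsed time replace depth.

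## 2 Forward-pass of wide networks

Let $W$ be a $k\times k$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $Z$ be a standard Gaussian vector. Let the coordinates of $B(t),\tilde B(t)\in\mathbb R^k$ be stationary Ornstein–Uhlenbeck processes with covariance $e^{-|t-s|}$. All these objects are independent. Fix $a>0$ and $b\in[0,1]$. For each angle $\alpha$, solve Eq. 1 with

$$g=aWx+bZ+B(t)\cos\alpha+\tilde B(t)\sin\alpha,\qquad x(0)=0.$$

The weight and bias scales of Hasani et al. are thus $\sigma_w=a\sigma$ and $\sigma_b=b\sigma$. With $\|x\|^2=k^{-1}\sum_ix_i^2$, the trajectory length is

$$\ell_k(t)=\int_0^{2\pi}\|\partial_\alpha x(t,\alpha)\|\,d\alpha .$$

Throughout, $f$ is Lipschitz, and $C^1$ outside a finite set. For LTCs we also require $f\ge0$.

**Theorem 1.** *Infinite-width limit.* There are scalar processes $x,v,g,w$ with $x_0=v_0=0$ and

$$\dot x=F(x,g),\qquad \dot v=F_x(x,g)\,v+F_g(x,g)\,w,\qquad g=B+\gamma,$$

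where $B,\gamma,w$ are independent continuous centered Gaussian processes with covariances

$$\mathbb EB_tB_s=e^{-|t-s|},\qquad \mathbb E\gamma_t\gamma_s=b^2+a^2\,\mathbb Ex_tx_s,\qquad K(t,s):=\mathbb Ew_tw_s=e^{-|t-s|}+a^2\,\mathbb Ev_tv_s,$$

such that for every $t$ and $\alpha$, in probability as $k\to\infty$,

$$\ell_k(t)\to\ell(t):=2\pi(\mathbb Ev_t^2)^{1/2},\qquad \|x(t,\alpha)\|\to\operatorname{rad}(t):=(\mathbb Ex_t^2)^{1/2}.$$

This is a mean-field limit of a standard kind. Section S1 derives it from Yang (2019), taking care of the kinks of $f$.

Put $D(t,s)=F_g(x_s,g_s)\exp\int_s^tF_x(x_r,g_r)\,dr$. Then $v_t=\int_0^tD(t,s)w_s\,ds$, so

$$\mathbb Ev_tv_s=(\mathcal LK)(t,s):=\int_0^t\!\!\int_0^s\mathbb E[D(t,r)D(s,r')]\,K(r,r')\,dr'dr. \tag{2}$$

If $f$ is nondecreasing, then $D\ge0$, and iterating $K=e^{-|t-s|}+a^2\mathcal LK$ gives $K\ge e^{-|t-s|}$. Restricting the domain of integration in Eq. 2 then gives lower bounds. We use this repeatedly.

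## 3 Bounds on motion and sensitivity of LTCs

For LTCs we take $f(h)=\min(h_+,M)$ with $1\le M\le\infty$. This is ReLU when $M=\infty$ and a hard sigmoid otherwise. Define

$$\lambda=\min(\sigma^{2/3},M),\qquad\delta=1/\lambda.$$

Checking the two cases gives

$$\varphi(\sqrt\delta)\ge1/\delta,\qquad\min(\sigma,M/\sqrt\delta)=\delta^{-3/2}. \tag{3}$$

The state stays in $[0,1]$. Write $y=1-x$ and $J=\varphi(g)y\ge0$, so that $\dot x=J-x$. On any time interval $I$ we have $\int_IJ\le1+|I|$, and hence $\int_I|\dot x|\le1+2|I|$. In particular, the measure

$$\nu(I)=|I|+\int_I\mathbb EJ_t\,dt\quad\text{satisfies}\quad\nu(I)\le1+2|I|. \tag{4}$$

We regard $\nu$ as vanishing on negative times.

A neuron responds strongly to a perturbation only if $y$ is not small and its gate is about to open. Such neurons are rare.

**Theorem 2.** There is an absolute constant $C$ such that, for all integers $n\ge0$ and all $\eta\ge\sqrt\delta$,

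$$\int_n^{n+1}\mathbb E\big[y_t^2\,1\{g_t>-\eta\}\big]dt\le C\eta^2,\qquad\int_n^{n+1}\mathbb E\big[\varphi'(g_t)\,y_t^2\big]dt\le C\delta^{-1/2}.$$

The proof is in Section S2. The input pushes such a neuron across its threshold within time about $\eta^2$, and each crossing spends part of the budget in Eq. 4.

## 4 On the expressive power of time-continuous networks

### 4.1 Growth of the trajectory length

Hard-tanh is the function $f(h)=\max(-1,\min(h,1))$.

**Theorem 3.** *Growth law for neural ODEs.* For the Hard-tanh neural ODE and any $a,b,\sigma$, there are $c,C>0$ such that, for all large $t$,

$$\exp(c\log^2t)\le\ell(t)\le\exp(C\log^2t).$$

The proof is in Section S3. The state grows linearly, so neurons cross their thresholds at rate about $1/t$. Slow crossings contribute a further factor $\log t$. The upper bound needs the state to keep changing direction, which follows from an intermediate-value argument on the circle.

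**Theorem 4.** *Limits of a fixed time-constant.*

1. For a CT-RNN with any activation satisfying $|f|\le1$, any gain and any $t$, we have $\ell(t)\le(2\pi/a)\,e^{5a^2t/2}$.
2. There is an absolute constant $a_0$ such that the Hard-tanh CT-RNN with $\sigma\ge a\ge a_0$ has $\ell(t)\ge(2\pi/a)\,e^{t-2}$ for $t\ge2$.
3. For a ReLU neural ODE or a ReLU CT-RNN, $\ell(t)\le2\pi\operatorname{rad}(t)$ for all parameters and all $t$.

The proof is in Section S4. For part 1, time-averaging over the input cancels the derivative of the activation, so that only $\sup|f|$ remains.

**Theorem 5.** *Growth law for LTCs.* For every $a>0$ there are $c,C,\lambda_0>0$, depending only on $a$, with the following property. If $\lambda=\min(\sigma^{2/3},M)\ge\lambda_0$, then

$$\exp(c\lambda t)\le\ell(t)\le\exp(C\lambda t)\qquad\text{for all }t\ge2.$$

The proof is in Section S5. The exponent $2/3$ has a simple origin. In time $\delta$ the field moves by about $\sqrt\delta$. This opens a ReLU gate to $\sigma\sqrt\delta$, which resets the neuron within the same time if $\sigma\delta^{3/2}=1$. The theorem says that a perturbation is multiplied by a constant greater than one on this time scale.

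The difficulty is that the law of $\gamma$ is unknown and nonstationary, and resets might occur in bursts. We use the fact that $e^tx_t$ is nondecreasing. It forces the Gaussian process $e^tg_t$ to have nonnegatively correlated increments, which permits comparison with Brownian motion.

### 4.2 Discussion of the bounds

**I)** With a shared ReLU the separation is qualitative. A fixed time-constant can lengthen the circle only by inflating it. The LTC lengthens it exponentially inside the unit cube.

**II)** The advantage does not come from larger or longer motion. An LTC neuron stays in $[0,1]$ and has long-run average speed at most 2. A CT-RNN with $|f|\le1$ obeys the same speed bound, but its growth rate is at most $5a^2/2$.

**III)** The time-constant of the LTC ranges over $[1/(1+M),1]$, as in Theorem 1 of Hasani et al. For a steep gate, $\sigma\ge M^{3/2}$, the growth rate has the order of the ratio of the two endpoints.

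**IV)** Hasani et al. rank CT-RNNs below neural ODEs. For the present measure, Theorems 3 and 4 reverse this order at long times when recurrence is strong.

## 5 Related Works

**Measures of expressivity.** Exponential growth of length with depth is due to Poole et al. (2016) and Raghu et al. (2017). Propagating a circle through a Gaussian limit is the method of Poole et al. The proposal to compare the models of Eq. 1 by length is due to Hasani et al. (2021).

**Chaos in random networks.** The rate of $\ell(t)$ plays the role of a mean-field Lyapunov exponent. Eq. 2 is a nonstationary form of the two-copy calculation of Sompolinsky, Crisanti and Sommers (1988). Noisy inputs were treated by Schuecker, Goedeke and Helias (2018) and by Mato, Rigatuso and Torroba (2026). Clark (2026) and Wang and Dai (2026) derive mean-field equations for the full spectrum. These works concern fixed time-constants, and their long-time results use a stationary mean-field state.

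**Gating and switching.** The closest work is by Krishnamurthy, Can and Schwab (2022). They derive a stationary eigenvalue problem for the exponent of a different gated network, and emphasize the slow modes that time-constant gates create. Abrupt switching is known to produce very strong instability in binary networks (van Vreeswijk and Sompolinsky 1996; Keup et al. 2021). We know of no earlier derivation, rigorous or heuristic, of the laws in Theorems 3 and 5.

**Techniques.** Gaussian limits of neural ODEs appear in Gao et al. (2025). The estimate behind Theorem 4(1) is of the type introduced by Kipnis and Varadhan (1986). Bounding persistence probabilities by Slepian's inequality is classical.

## 6 Conclusions, Scope and Limitations

Trajectory length separates the three models. Its growth is quasi-polynomial for Hard-tanh neural ODEs, at most exponential with a capped rate for bounded CT-RNNs, and exponential with an unbounded rate for LTCs.

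**Order of limits.** Width tends to infinity at each fixed time. We do not estimate how long a finite network follows the limit.

**Inputs.** The inputs are Ornstein–Uhlenbeck processes whose correlation time equals the leak time. Their roughness is used in Theorems 4(1) and 5. Smooth inputs may give other rates.

**Constants.** The bounds match in order only. The constant $c$ obtained in Theorem 5 is very small, and we do not prove that $t^{-1}\log\ell(t)$ converges.

**Training.** Length measures sensitivity at random weights. The theorems make no claim about accuracy after training.

# Supplementary Materials

Constants $c,C$ may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

## S1 Proof of Theorem 1

We use the following case of Theorem 5.4 of Yang (2019).

> Start from finitely many vectors whose coordinate tuples are i.i.d. Gaussian and independent of $W$. Form finitely many further vectors by applying polynomially bounded measurable functions coordinatewise and by multiplying by $W$. Then the coordinate average of any polynomially bounded measurable function of these vectors converges almost surely to its expectation in a scalar system. In that system the products $Wh$ are replaced by jointly Gaussian centered variables, independent of the initial variables, with covariances $\mathbb Ehh'$.

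Fix a horizon $T$. Constants in this section may depend on $T$ and on all model parameters. In each model $F_x\le0$ and $|F_g|\le C$ on the range of the state. Also $\|W\|_{op}\le3$ with probability tending to one.

Each $g_i$ is an Ornstein–Uhlenbeck process plus an adapted $C^1$ process. By the occupation-time formula, it spends zero time at the kinks of $\varphi$. Thus for each $\alpha$, almost surely, $v=\partial_\alpha x$ exists and solves the variational equation. At $\alpha=0$ this is $\dot v=F_xv+F_gw$ with $w=aWv+\tilde B$. By Gronwall's inequality, $x(t,\cdot)$ is Lipschitz, with constant at most $C$ with probability tending to one. The law of $\|v(t,\alpha)\|$ does not depend on $\alpha$. By bounded convergence it suffices to treat $\alpha=0$.

**Discretization.** Define $x^n,v^n$ by the same equations, with $g^n,w^n$ updated at multiples of $1/n$ and held constant in between. Yang's theorem applies for each $n$. In the scalar limit, induction over the grid shows that $w^n$ is independent of $g^n$. Indeed, $v^n$ is linear in the earlier values of the centered process $w^n$, so $\mathbb Ex^n_tv^n_s=0$. Gronwall's inequality bounds the variances of the Gaussian fields uniformly in $n$. Hence all moments of $x^n,v^n,\dot x^n,\dot v^n$ are bounded uniformly in $n$.

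**Error.** Call a quantity negligible if it tends to zero in probability when first $k\to\infty$ and then $n\to\infty$. Since $F_x\le0$,

$$\tfrac{d}{dt}\|x-x^n\|^2\le C\|x-x^n\|\,\|g-g^n\|.$$

Moreover $\|g-g^n\|\le C\|x-x^n\|$, up to a holding error whose squared integral is negligible. So $\sup_t\|x-x^n\|$ and $\int\|g-g^n\|^2dt$ are negligible.

Put $e=v-v^n$, and let a superscript $n$ on $F$ or $\varphi$ denote evaluation at $(x^n,g^n)$. Coordinatewise,

$$e\dot e=F_xe^2+(F_x-F_x^n)v^ne+F_g(w-w^n)e+(F_g-F_g^n)w^ne .$$

In the first two models, the first two terms have nonpositive sum. For the LTC their sum is at most

$$\frac{(\varphi-\varphi^n)^2(v^n)^2}{4(1+\varphi)}\le|\varphi-\varphi^n|\,(1+\varphi^n)(v^n)^2 .$$

By Cauchy–Schwarz, the average of this over coordinates and time is negligible.

The difference $F_g-F^n_g$ is bounded. It tends to zero in measure over coordinates and time, because the limit of $g^n$ is Gaussian with variance in $[1,C]$ and is therefore rarely large or near a kink. So $\int\|(F_g-F_g^n)w^n\|^2dt$ is negligible. Finally, $\|w-w^n\|\le C\|e\|$ up to a negligible holding error. Gronwall's inequality shows that $\sup_t\|e\|$ is negligible.

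**Limit.** It follows that the kernels $\mathbb Ex^n_tx^n_s$ and $\mathbb Ev_t^nv_s^n$ are Cauchy in $n$, and that the empirical kernels of the exact network converge to their limits. Gaussian processes with these kernels have squared increments of mean at most $C|t-s|^2$, so they converge in law in $C[0,T]$. Couple them to converge almost surely. The estimates above, applied to a single neuron, show that the limit solves the stated equations. The kernels determine the law of the limit, so the construction is consistent in $T$. ∎

**Remark S1.** The same proof applies to two copies of the network that share $W$ and have jointly Gaussian drives. Their limiting fields are jointly Gaussian. Their cross-covariance is that of the drives plus $a^2\mathbb Ex_tx'_s$.

## S2 Proof of Theorem 2

Since $\dot y=x-J$ and $0\le y\le1$, for $s\le t$ we have

$$y_s-\int_s^tJ\le y_t\le y_s+(t-s),\qquad y_t\ge y_s\exp\Big(-\int_s^t\varphi(g)\Big). \tag{S1}$$

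Write $P_t(\eta)=\mathbb E[y_t^2\,1\{g_t>-\eta\}]$ and $P(\eta)=\int_n^{n+1}P_t(\eta)\,dt$. The first claim is trivial for $\eta\ge1$, so let $\sqrt\delta\le\eta\le1$.

For $t\ge\eta^2$ put $t'=t-\eta^2$ and decompose

$$g_t=U+Y,\qquad U=\gamma_t+e^{-\eta^2}B_{t'}.$$

The variable $Y$ is centered Gaussian with variance in $[\eta^2/2,2\eta^2]$, and is independent of $(U,y_{t'})$. Integrals in $t$ below run over $[n,n+1]\cap[\eta^2,\infty)$. Define

$$H(j)=\int\mathbb E\big[y_{t'}^2\,1\{U>-j\eta\}\big]dt .$$

We bound $H(j)$ in two ways. First, Eq. 3 gives $\varphi(\eta)\ge\eta^{-2}$. By Eq. S1,

$$y_{t'}^2\,1\{g_t>\eta\}\le\eta^2J_t+\int_{t'}^tJ .$$

By Eq. 4, the expectation of the right side integrates to at most $C\eta^2$. On $\{U>-j\eta\}$, the conditional probability of $g_t>\eta$ is at least a constant depending only on $j$. Therefore $H(j)\le C_j\eta^2$.

Second, $\mathbb P(Y\ge0)=1/2$ and $y_{t'}^2\le y_t^2+2\int_{t'}^tJ$. Therefore

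$$H(j)\le2P(j\eta)+C\eta^2. \tag{S2}$$

Now $y_t^2\le y_{t'}^2+2\eta^2$. On $\{U\le-j\eta\}$ with $j\ge1$, the conditional probability of $g_t>-\eta$ is at most $e^{-(j-1)^2/4}$. Times $t<\eta^2$ contribute at most $\eta^2$ to $P(\eta)$. So for every integer $L\ge1$,

$$P(\eta)\le C\eta^2+H(L)+\sum_{j\ge L}e^{-(j-1)^2/4}H(j+1).$$

The number $S=\sup_{\eta\ge\sqrt\delta}P(\eta)/\eta^2$ is finite, and the two bounds on $H$ give

$$S\le C_L+2S\sum_{j\ge L}(j+1)^2e^{-(j-1)^2/4}.$$

A large absolute $L$ yields $S\le C$. This is the first claim.

For the second claim take $\eta=\sqrt\delta$. The function $\varphi'$ vanishes on the negative axis, is at most $\sigma$, and has integral $M$. By Eq. 3,

$$\mathbb E[\varphi'(g_t)\mid U,y_{t'}]\le C\delta^{-3/2}\exp\big(-\min(U,0)^2/4\eta^2\big).$$

Since $\operatorname{Var}g_t\ge1$, we also have $\mathbb E\varphi'(g_t)\le\min(\sigma,M)\le\delta^{-3/2}$ at all times. The second integral in the theorem is therefore at most

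$$C\delta^{-3/2}\Big(\eta^2+\sum_{j\ge0}e^{-j^2/4}H(j+1)\Big).$$

By Eq. S2 and the first claim, this is at most $C\delta^{-1/2}$. ∎

## S3 Proof of Theorem 3

Write $\Delta(s,r)=\mathbb Eg_sg_r$, $q_s=\Delta(s,s)$ and $V(s,r)=\mathbb E[\varphi'(g_s)\varphi'(g_r)]$.

**Lemma 1.** Let $f$ be Hard-tanh, let $s<r$, and put $d=q_sq_r-\Delta(s,r)^2$. Then $V(s,r)\le d^{-1/2}$. If $r-s\ge\sigma^{-2}$, then $V(s,r)\ge c\,(q_s\operatorname{Var}(g_r-g_s))^{-1/2}$ for an absolute $c>0$.

*Proof.* $V(s,r)$ is $\sigma^2$ times the probability that $(g_s,g_r)\in[-1/\sigma,1/\sigma]^2$. The density of this pair is at most $1/(2\pi\sqrt d)$, which gives the upper bound.

The covariance matrix dominates that of $(B_s,B_r)$. When $r-s\ge\sigma^{-2}$, its least eigenvalue is thus at least $1-e^{-(r-s)}\ge1/(2\sigma^2)$. The density on the square is then at least $e^{-2}/(2\pi\sqrt d)$. Finally, $d\le q_s\operatorname{Var}(g_r-g_s)$. ∎

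Now let $x_t=\int_0^t\varphi(g)$ and $Q_t=\mathbb Ex_t^2\le t^2$. Constants may depend on $a,b,\sigma$.

**Part 1: the state grows linearly.** At fixed variances, $\mathbb E\varphi(g_s)\varphi(g_r)$ vanishes at zero covariance. By Gaussian integration by parts, its derivative in the covariance is $\mathbb E\varphi'(g_s)\varphi'(g_r)\in[0,\sigma^2]$. Hence it equals $m(s,r)\Delta(s,r)$ with $0\le m\le\sigma^2$. So $\Delta$ solves a linear Volterra equation with nonnegative kernel and source, and $\Delta\ge0$.

For correlations in $[0,1/2]$, the same derivative is at least $c(q_sq_r)^{-1/2}$. By monotonicity,

$$\mathbb E\varphi(g_s)\varphi(g_r)\ge c\,\Delta(s,r)(q_sq_r)^{-1/2}.$$

In particular $Q$ and $q$ are nondecreasing, and $\mathbb Ex_sx_t\ge\max(0,Q_t-(t-s)\sqrt{Q_t})$ for $s\le t$. For $t\ge1$ it follows that

$$\dot Q_t=2\int_0^t\mathbb E\varphi(g_s)\varphi(g_t)\,ds\ge\frac c{q_t}\int_0^t\Delta(s,t)\,ds\ge c\,\frac{1+Q_t^{3/2}}{1+Q_t}\ge c(1+\sqrt{Q_t}).$$

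Thus $c(1+t)^2\le q_t\le C(1+t)^2$. Consequently $\varphi(g_t)-\operatorname{sign}g_t\to0$ in $L^2$.

**Part 2: the state keeps turning.** We claim that the $L^2$ distance from $\varphi(g_t)$ to the line $\mathbb Rx_t$ is bounded below for large $t$.

Drive a second copy of the network by $(B+bZ)\cos\alpha+(\tilde B+b\tilde Z)\sin\alpha$, where $\tilde Z$ is an independent copy of $Z$. Its limit $(x^\alpha,g^\alpha)$ has the law of $(x,g)$, and Remark S1 applies. The function $\alpha\mapsto\mathbb Ex_tx_t^\alpha$ is continuous, by Gronwall's inequality at finite width. It equals $Q_t$ at $0$. It equals $-Q_t$ at $\pi$, because $\varphi$ is odd.

Choose $\alpha=\alpha(t)$ at which it equals $Q_t/2$. Then the correlation of $g_t$ and $g_t^\alpha$ tends to $1/2$, so

$$\mathbb E\varphi(g_t)\varphi(g_t^\alpha)\to\tfrac2\pi\arcsin\tfrac12=\tfrac13 .$$

Suppose that $\|\varphi(g_t)-p_tx_t\|_2\to0$ for some numbers $p_t$, along a sequence of times tending to infinity. The same then holds for the copy, and $p_t^2Q_t\to1$. The displayed expectation would tend to $1/2$. This contradiction proves the claim.

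For $t\le s\le(1+\varepsilon)t$, the angle between $g_s$ and $g_t$ in $L^2$ is at most $C\varepsilon+o(1)$. Hence $\|\varphi(g_s)-\varphi(g_t)\|_2^2\le C\varepsilon+o(1)$. Fix $\varepsilon$ small and $t_0$ large. Integrating $\dot x=\varphi(g)$ and using the claim, the distance from $x_s$ to $\mathbb Rx_t$ is at least $c(s-t)$ when $t\ge t_0$. The distance from $g_s$ to $\mathbb Rg_t$ is at least $a$ times as large.

Let $\vartheta(s,t)$ be the sine of the angle between $\mathbb Rg_s$ and $\mathbb Rg_t$. It obeys the triangle inequality, since it is the norm of the difference of the two orthogonal projections. We have shown that

$$\vartheta(s,t)\ge c(s-t)/t\qquad\text{for }t_0\le t\le s\le(1+\varepsilon)t. \tag{S3}$$

**Part 3: upper bound.** The conditional variance of $g_s$ given $g_r$ equals $q_s\vartheta(s,r)^2$, and is at least that of $B_s$ given $B_r$. By Lemma 1, for $s<r$,

$$V(s,r)\le\frac{C}{(1+r)\max\{(1+s)\vartheta(s,r),\ \min(1,\sqrt{r-s})\}} .$$

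We deduce that

$$\int_0^r\frac{1+s}{1+r}\,V(s,r)\,ds\le\frac{C\log(2+r)}{1+r}. \tag{S4}$$

Indeed, the ranges $s\le t_0$ and $s\ge r-1$ contribute at most $C/(1+r)$. Cover the rest by intervals $I_j=[t_j,t_{j+1}]$ with $t_j=(1+\varepsilon)^jt_0\le r$. Let $s_j$ minimize $\vartheta(\cdot,r)$ on $I_j$. By Eq. S3,

$$2\vartheta(s,r)\ge\vartheta(s,s_j)\ge c|s-s_j|/t_j\qquad\text{on }I_j.$$

So $I_j$ contributes at most $Ct_j\log(2+r)/(1+r)^2$. Summing the geometric series proves Eq. S4.

By Eq. 2,

$$K(t,t)\le1+2a^2\int_0^t\!\!\int_0^rV(s,r)\sqrt{K(s,s)K(r,r)}\,ds\,dr .$$

Let $\Psi(t)=2\exp\big(C_0(\log^2(2+t)-\log^22)\big)$. For large $C_0$, the ratio $\Psi(t)/(1+t)^2$ is nondecreasing. If $K(s,s)\le\Psi(s)$ on $[0,t]$, then Eq. S4 gives, for large $C_0$,

$$K(t,t)\le1+C\int_0^t\frac{\log(2+r)}{1+r}\Psi(r)\,dr\le\Psi(t)-1 .$$

By continuity, $K(t,t)<\Psi(t)$ for all $t$.

**Part 4: lower bound.** Put $\kappa(t)=\mathbb Ev_t^2$. By Eq. 2, $\kappa$ is nondecreasing and positive for $t>0$, and $K(s,r)\ge a^2\kappa(s)$ for $r\ge s$. Lemma 1 gives $V(s,r)\ge c/((1+s)(r-s))$ for $r-s\ge1$.

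Take $h=C_1t/\log t$, with $C_1$ large and then $t$ large. Then

$$\kappa(t+2h)\ge a^2\kappa(t)\int_t^{t+h}\!\!\int_{s+1}^{s+h}V(s,r)\,dr\,ds\ge c\,\frac{h\log h}{t}\,\kappa(t)\ge2\kappa(t).$$

So $\kappa$ doubles at least $c\log t$ times between $t$ and $2t$. Summing over dyadic intervals gives $\log\kappa(t)\ge c\log^2t$. ∎

## S4 Proof of Theorem 4

**Part 1.** Condition on $\gamma$ and $w$. Expand in orthonormal Hermite polynomials:

$$\varphi(\cdot+\gamma_s)=\sum_np_n(s)\,\mathrm{He}_n,\qquad\varphi'(\cdot+\gamma_s)=\sum_n\sqrt{n+1}\,p_{n+1}(s)\,\mathrm{He}_n .$$

Here $\sum_np_n(s)^2\le1$. Put $\psi_s=e^{-(t-s)}w_s$, so that $v_t=\int_0^t\psi_s\varphi'(B_s+\gamma_s)\,ds$. Mehler's formula gives

$$\mathbb E[v_t^2\mid\gamma,w]=\sum_{n\ge0}(n+1)\int_0^t\!\!\int_0^t\psi_s\psi_r\,p_{n+1}(s)p_{n+1}(r)\,e^{-n|s-r|}\,ds\,dr .$$

For $n\ge1$, convolution with $e^{-n|\cdot|}$ has norm at most $2/n$ on $L^2$. The sum is therefore at most

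$$\Big(\int_0^t|\psi|\Big)^2+4\int_0^t\psi^2\le5\int_0^tw_s^2\,ds .$$

Hence $K(t,t)\le1+5a^2\int_0^tK(s,s)\,ds$, and $a^2\mathbb Ev_t^2\le K(t,t)\le e^{5a^2t}$.

**Part 2.** Let $\sigma\ge a\ge1$. Since $|x|\le1$ and $|\dot x|\le2$, we have $q_s\le3a^2$, and $\operatorname{Var}(g_r-g_s)\le6a^2(r-s)^2$ for $r-s\ge a^{-2}$. For such $s,r$, Lemma 1 gives $a^2V(s,r)\ge c/(r-s)$ with $c$ absolute. Eq. 2 gives $K(s,r)\ge e^{-(r-s)}K(s,s)$.

Restrict Eq. 2 to $t-2\le s\le t-1$ and $a^{-2}\le r-s\le1$. For $t\ge2$ this yields

$$K(t,t)-1\ge c\log a\cdot\min_{t-2\le s\le t-1}K(s,s).$$

Choose $a_0$ with $c\log a_0\ge e^4$. We have $K(s,s)\ge1\ge e^{2(s-2)}$ on $[0,2]$. Induction over unit intervals gives $a^2\mathbb Ev_t^2=K(t,t)-1\ge e^{2(t-2)}$ for $t\ge2$.

**Part 3.** For standard Gaussians $X,X'$ with correlation $\cos\omega$, $0\le\omega\le\pi$, we have (Cho and Saul 2009)

$$\mathbb EX_+X'_+=\frac{\sin\omega+(\pi-\omega)\cos\omega}{2\pi}\ge\mathbb P(X>0,X'>0)\cos\omega .$$

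So for ReLU, $\mathbb E\varphi(g_s)\varphi(g_r)\ge V(s,r)\Delta(s,r)$. In both models this gives $\mathbb Ex_tx_s\ge(\mathcal L\Delta)(t,s)$. Consequently $\Delta-K\ge a^2\mathcal L(\Delta-K)$. Iterating this Volterra inequality gives $\Delta\ge K$. Therefore

$$\mathbb Ev_t^2=(\mathcal LK)(t,t)\le(\mathcal L\Delta)(t,t)\le\mathbb Ex_t^2 .\qquad∎$$

## S5 Proof of Theorem 5

Constants now depend only on $a$. For the LTC,

$$D(t,s)=\varphi'(g_s)\,y_s\exp\Big(-\int_s^t(1+\varphi(g))\Big),$$

which is nonnegative and nonincreasing in $t$.

### S5.1 The upper bound

Let $I=[t_0,t_1]$ have length at most $\delta$, and put $R=\int_I\varphi'(g_s)y_s\,ds$. Condition on $\gamma$ and on $B$ up to time $s$. For $s<r\le s+\delta$, the conditional density of $g_r$ is at most $C(r-s)^{-1/2}$. By Eq. 3, the conditional mean of $\int_s^{s+\delta}\varphi'(g_r)\,dr$ is at most $C\min(\sigma\delta,M\sqrt\delta)=C\delta^{-1/2}$. Since $y_r\le y_s+\delta$,

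$$\mathbb ER^2\le\mu(I):=C\delta^{-1/2}\int_I\mathbb E\big[\varphi'(g_s)(y_s+\delta)^2\big]ds .$$

By Theorem 2 and the bound $\mathbb E\varphi'(g_s)\le\delta^{-3/2}$, each interval $[n,n+1]$ has $\mu$-mass at most $C\lambda$. Cut it into at most $C\lambda$ pieces, each of length at most $\delta$ and $\mu$-mass at most $1/(4a^2)$.

Let $m(t)=1+a\sup_{s\le t}\|v_s\|_2$, so that $K\le m(t)^2$ on $[0,t]^2$. For $t$ in a piece $[t_0,t_1]$,

$$|v_t|\le|v_{t_0}|+\Big|\int_{t_0}^tD(t,s)w_s\,ds\Big| .$$

Since $w$ is independent of $D$, the last term has $L^2$ norm at most $m(t_1)\|R\|_2\le m(t_1)/(2a)$. Thus $m(t_1)\le m(t_0)+m(t_1)/2$. So $m$ at most doubles on each piece, and the upper bound follows.

### S5.2 Tools for the lower bound

We use four classical results.

- **Slepian (1962).** Let $X,Y$ be continuous centered Gaussian processes with equal variances, and suppose that $\mathbb EX_sX_r\ge\mathbb EY_sY_r$ for all $s,r$. Then $\mathbb P(\sup X\le\eta)\ge\mathbb P(\sup Y\le\eta)$.
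- **Prékopa (1973).** For such a process, $\eta\mapsto\mathbb P(\sup X\le\eta)$ is log-concave.
- **Brascamp and Lieb (1976), Theorem 5.1.** Conditioning a Gaussian vector on a convex set of positive probability does not increase the centered fourth moment of any linear functional.
- **Kolmogorov's criterion.** If a continuous process on an interval of length at most 1 satisfies $\mathbb E|X_z-X_{z'}|^4\le C|z-z'|^2$, then its $\frac15$-Hölder seminorm has mean bounded in terms of $C$.

The first three pass from finite dimensions to our setting by taking suprema over increasing finite sets of times. We write $X(I)$ for the increment of a process $X$ over an interval $I$.

### S5.3 Good times

Call $t\ge1$ *regular* if $\nu([t-r,t+r])\le\Lambda r$ for all $0<r\le3$. By Eq. 4 and the Hardy–Littlewood maximal inequality, there is an absolute $\Lambda\ge2$ for which the irregular times in each $[n,n+1]$, $n\ge1$, have measure at most $1/10$.

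Let $N$ be a large integer, to be chosen last. Until then, no constant depends on $N$. The scales we use are

$$u=\delta N^j,\qquad2\le j\le10N+1 .$$

We take $\lambda_0$ large in terms of $N$, so that all these scales are as small as needed. A regular time $t$ is *good at scale $u$* if

- (G1) $P_t(3\sqrt u)\le C_0u$, with $P_t$ as in Section S2;
- (G2) every interval $I\subset[t,t+u]$ with $|I|\le u/N$ has $\nu(I)\le3\Lambda u/N$.

By Theorem 2 and Markov's inequality, there is an absolute $C_0$ for which, at each scale, (G1) fails on a subset of $[n,n+1]$ of measure at most $1/10$. Condition (G2) excludes bursts.

**Lemma 2.** For each $n\ge1$ there is a scale $u$ such that $[n,n+1]$ contains at least $1/(4u)$ non-overlapping intervals $[t,t+u]$ with $t$ good at scale $u$.

*Proof.* Define

$$\rho(s)=\sup\{r\le1:\nu([s-r,s+r])>2\Lambda r\},$$

with $\sup\emptyset=0$. The sets $S_u=\{s:u/N<\rho(s)\le u\}$ are disjoint for different scales.

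Let $t$ be regular and $s\in[t,t+u]$. For $u\le r\le1$ we have $\nu([s-r,s+r])\le\Lambda(r+u)\le2\Lambda r$, so $\rho(s)\le u$. If $s$ lies in an interval violating (G2), then $\rho(s)\ge3u/(2N)$. Failure of (G2) therefore implies

$$\nu(S_u\cap[t,t+u])>3\Lambda u/N .$$

Integrate over $t\in[n,n+1]$. The regular times violating (G2) have measure at most $N\nu(S_u\cap[n,n+2])/(3\Lambda)$. By Eq. 4, these bounds sum to at most $N$ over the $10N$ scales. So at some scale the measure is at most $1/10$.

At that scale, the good times in $[n,n+1-u]$ have measure at least $1/2$. A maximal $u$-separated subset of them has at least $1/(4u)$ points. ∎

### S5.4 Neurons waiting below threshold

Fix a time $t$ that is good at scale $u$, and put $\eta=\sqrt u$. For $s\in[t-1,t+3]$ define

$$G_s=e^{s-t}g_s=\beta_s+\Gamma_s,\qquad\beta_s=e^{s-t}B_s,\qquad\Gamma_s=e^{s-t}\gamma_s .$$

The process $\beta$ is a Brownian motion run with the clock $e^{2(s-t)}$. With $X_s=e^{s-t}x_s$,

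$$\mathbb E\Gamma_s\Gamma_r=b^2e^{s-t}e^{r-t}+a^2\,\mathbb EX_sX_r,\qquad\dot X_s=e^{s-t}J_s\ge0,\qquad0\le X_s\le e^3 .$$

So for subintervals $I,I'$,

$$0\le\mathbb E\,\Gamma(I)\Gamma(I')\le C\nu(I),\qquad0\le\mathbb E\,\Gamma(I)\Gamma_t\le C\nu(I). \tag{S5}$$

The same bounds hold with $G$ in place of $\Gamma$. Also $\operatorname{Var}G(I)\ge c|I|$, and $q:=\operatorname{Var}G_t$ lies in $[1,C]$.

For $0\le r\le1$ put

$$\chi(r)=\mathbb E[(G_t-G_{t-r})G_t],\qquad\xi_r=G_{t-r}-G_t+\chi(r)G_t/q .$$

The process $\xi$ is independent of $G_t$. By Eq. S5 and regularity, $\chi$ is nondecreasing and $0\le\chi(r)\le Cr$.

**Lemma 3.** There is a constant $r_0>0$ such that $\Pi(z)=\mathbb P(\sup_{r\le r_0}\xi_r\le z)$ satisfies $\Pi(z)\ge cz$ for $0<z\le1$, and $\Pi(\eta)\le C\eta$. Moreover, $y_t\ge c$ whenever $\sup_{r\le r_0}\xi_r\le\eta$ and $G_t\le-2\eta$.

*Proof.* For small $r_0$ and $r\le r_0$, the variance

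$$\Sigma(r)=\operatorname{Var}\xi_r=\operatorname{Var}(G_t-G_{t-r})-\chi(r)^2/q$$

lies in $[cr,Cr]$. So $\chi(r)/q\le C'\Sigma(r)$ for a constant $C'\ge1$. Decrease $r_0$ so that $C'\chi(r_0)\le1/2$. For $r\le r'\le r_0$, the nonnegative correlation of increments gives

$$\mathbb E\xi_r\xi_{r'}\ge\Sigma(r)-\frac{\chi(r)}q\big(\chi(r')-\chi(r)\big)\ge\Sigma(r)\,e^{-2C'(\chi(r')-\chi(r))}.$$

Hence $\hat\xi_r=e^{2C'\chi(r)}\xi_r$ satisfies $\mathbb E\hat\xi_r\hat\xi_{r'}\ge\operatorname{Var}\hat\xi_r$. Apply Slepian's inequality to $\hat\xi$ and a Brownian motion evaluated at the times $\operatorname{Var}\hat\xi_r\le C$. The reflection principle gives $\Pi(z)\ge\mathbb P(\sup\hat\xi\le z)\ge cz$.

If $\sup\xi\le\eta$ and $G_t\le-2\eta$, then $G_{t-r}=\xi_r+(1-\chi(r)/q)G_t\le0$ for all $r\le r_0$. The gate is closed on $[t-r_0,t]$, so $y_t\ge1-e^{-r_0}$.

Finally, by independence,

$$P_t(3\eta)\ge c\,\Pi(\eta)\,\mathbb P(-3\eta<G_t\le-2\eta)\ge c\eta\,\Pi(\eta).$$

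Condition (G1) now gives $\Pi(\eta)\le C\eta$. ∎

The event in Lemma 3 is rare. The next lemma shows that conditioning on it does not disturb the future of the recurrent field too much.

**Lemma 4.** There are constants $C_1,c$ with the following property. Let $L\ge2$ and $(L+1)\eta\le1$. There is an event of probability at least $c\eta^2$, determined by $\Gamma$ and by $\beta$ up to time $t$, on which

- $y_t\ge c$ and $-(L+1)\eta\le G_t\le-L\eta$;
- $|\Gamma_s-\Gamma_t|\le C_1\eta\,(1+(s-t)/u)$ for $s\in[t,t+3]$;
- $|\Gamma(I)|\le C_1\eta N^{-1/5}$ for all intervals $I\subset[t,t+u]$ with $|I|\le u/N$.

*Proof.* Let $\mathcal A=\{\sup_{r\le r_0}\xi_r\le\eta\}$. For $I\subset[t,t+3]$ put

$$\Gamma'(I)=\Gamma(I)-\mathbb E[\Gamma(I)G_t]\,G_t/q .$$

The pair $(\xi,\Gamma')$ is independent of $G_t$. By Eq. S5, both $\operatorname{Var}\Gamma'(I)$ and $|\mathbb E\,\Gamma'(I)\xi_r|$ are at most $C\nu(I)$.

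We first bound the conditional mean. Let $Y=\pm\Gamma'(I)$ and $\varepsilon>0$. Tilting the measure by $e^{\varepsilon Y}$ shifts $\xi_r$ by $\varepsilon\mathbb EY\xi_r$. Therefore

$$\mathbb E\big[e^{\varepsilon Y-\varepsilon^2\operatorname{Var}Y/2}\mid\mathcal A\big]\le\Pi(\eta+C\varepsilon\nu(I))/\Pi(\eta).$$

By log-concavity and Lemma 3, for $z\ge0$,

$$\log\frac{\Pi(\eta+z)}{\Pi(\eta)}\le\frac{2z}\eta\log\frac{\Pi(\eta)}{\Pi(\eta/2)}\le\frac{Cz}\eta .$$

Apply Jensen's inequality, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives

$$|\mathbb E[\Gamma'(I)\mid\mathcal A]|\le C\nu(I)/\eta .$$

Since $\mathcal A$ is convex, the Brascamp–Lieb inequality bounds the centered fourth moment of $\Gamma'(I)$ given $\mathcal A$ by $C\nu(I)^2$.

Change time to $z=\nu([t,s])/u$, and put $Y_z=\Gamma'([t,s])/\eta$. Given $\mathcal A$, the mean of $Y_z$ is $C$-Lipschitz, and its centered part $\bar Y$ satisfies $\mathbb E|\bar Y_z-\bar Y_{z'}|^4\le C|z-z'|^2$. Kolmogorov's criterion and scaling give $\mathbb E\sup_{z\le2^j}|\bar Y_z|\le C2^{j/2}$ for $j\ge0$. Summing over $j$ shows that $\sup_z|Y_z|/(1+z)$ has conditional mean at most $C$. So does the $\frac15$-Hölder seminorm of $Y$ on $[0,\Lambda]$. With conditional probability at least $1/2$, both are bounded by a constant.

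Intersect this part of $\mathcal A$ with the independent event $-(L+1)\eta\le G_t\le-L\eta$. The intersection has probability at least $c\eta\,\Pi(\eta)\ge c\eta^2$. On it, $|\Gamma(I)-\Gamma'(I)|\le C\nu(I)$, so the bounds on $Y$ also hold with $\Gamma$ in place of $\Gamma'$.

The first assertion now follows from Lemma 3. The second follows from regularity, which gives $z\le\Lambda(s-t)/u$. The third follows from (G2). ∎

### S5.5 Amplification in one block

**Lemma 5.** Let $N$ exceed a suitable constant, and let $t$ be good at scale $u$. For $T\in[t+u,t+3]$, the response $R=\int_t^{t+u}D(T,s)\,ds$ satisfies

$$\mathbb ER^2\ge cN^{1/5}e^{-C(T-t)/u}.$$

*Proof.* Put $\omega=N^{-1/5}$ and $t_*=t+u/2$. Let $h$ be the continuous tent function that vanishes outside $(t,t+u)$, equals $\eta$ at $t_*$, and is linear in the clock of $\beta$ on each half. It is $C\eta/u$-Lipschitz.

As in Lévy's construction of Brownian motion, write

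$$\beta_s-\beta_t=\beta^\circ_s+\zeta h(s)\quad(s\ge t),\qquad\zeta=\big(\beta_{t_*}-\mathbb E[\beta_{t_*}\mid\beta_t,\beta_{t+u}]\big)/\eta .$$

The variable $\zeta$ is centered Gaussian with variance in $[c,C]$. It is independent of $\beta^\circ$, and both are independent of $\gamma$ and of $B$ up to time $t$.

Consider three independent events.

1. The event that $|\beta^\circ(I)|\le C_2\eta(|I|/u)^{1/5}$ for all $I\subset[t,t+u]$. By Kolmogorov's criterion, it has probability at least $1/2$ for a suitable $C_2$.
2. The event that $\beta_s-\beta_{t+u}+C_1\eta(s-t-u)/u\le\eta$ for all $s\in[t+u,T]$. It has probability at least $ce^{-C(T-t)/u}$. To see this, cut $[t+u,T]$ into pieces of length $u$. On each piece, independently and with probability bounded below, the left side rises by at most $\eta$ and ends no higher than it began.
3. The event of Lemma 4, with $L=2C_1+C_2+2$.

Their intersection has probability at least $c\eta^2e^{-C(T-t)/u}$ and is independent of $\zeta$. On it, the process $G^\circ=G-\zeta h$ satisfies

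$$G^\circ\le-\eta\ \text{ on }[t,T],\qquad G^\circ_{t_*}\ge-2L\eta .$$

It also oscillates by at most $C\omega\eta$ on subintervals of $[t,t+u]$ of length $u/N$.

Fix everything except $\zeta$ in this intersection, and define

$$\Phi(z)=\int_t^{t+u}\varphi\big(e^{t-s}(G_s^\circ+zh(s))\big)\,ds .$$

This function is Lipschitz and nondecreasing. The gate is closed on $[t+u,T]$, so $\int_t^T\varphi(g)=\Phi(\zeta)$. By Eq. S1, for $s\in[t,t+u]$,

$$D(T,s)\ge e^{-3}y_t\,\varphi'(g_s)\,e^{-\Phi(\zeta)}.$$

Since $h\le\eta$, for almost every value of $\zeta$ we obtain

$$R\ge c\,\eta^{-1}\Phi'(\zeta)\,e^{-\Phi(\zeta)}. \tag{S6}$$

Let $z_0$ be the largest $z$ such that $G^\circ+zh\le0$ on $[t,t+u]$. Then $0\le z_0\le2L$ and $\Phi(z_0)=0$. There is a point $s_0$ where $G^\circ+z_0h$ vanishes, and necessarily $h(s_0)\ge\eta/(2L)$.

Take a subinterval $I$ of the block that has length $u/N$ and contains $s_0$. On $I$ we have $G^\circ+z_0h\ge-C\omega\eta$, and $h\ge\eta/(4L)$ if $N$ is large. So for $z_1=z_0+C_3\omega$, with a suitable constant $C_3$,

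$$e^{t-s}(G^\circ_s+z_1h(s))\ge\omega\eta\ge\sqrt\delta\qquad\text{on }I .$$

The last step uses $u\ge N^2\delta$. By Eq. 3, $\Phi(z_1)\ge u/(N\delta)\ge1$. Cauchy–Schwarz then gives

$$\int_{z_0}^{z_1}\big(\Phi'e^{-\Phi}\big)^2dz\ge\frac{(1-e^{-1})^2}{C_3\omega}.$$

The density of $\zeta$ is bounded below on $[0,2L+C_3]$. By Eq. S6, the conditional mean of $R^2$ is at least $c/(\eta^2\omega)$. Multiplying by the probability of the intersection proves the lemma. ∎

### S5.6 The lower bound

Fix $T\ge2$. List in order the blocks given by Lemma 2 for $n=1,\dots,\lfloor T\rfloor-1$, and call them $I_i=[t_i,t_i+u_i]$, $1\le i\le p$. Let $T_i$ be the right endpoint of $I_{i+1}$ for $i<p$, and let $T_p=T$. Then $t_i+u_i\le T_i\le t_i+2$. Over the blocks in one unit interval, $\sum_i(T_i-t_i)\le3$.

Let $m_i$ be the minimum of $K$ on $I_i\times I_i$, and put $m_{p+1}=a^2\mathbb Ev_T^2$. Then $m_1\ge e^{-1}$. Restrict Eq. 2 to $I_i\times I_i$, and use that $D$ is nonincreasing in its first argument. Lemma 5 gives

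$$m_{i+1}\ge a^2m_i\,\mathbb E\Big(\int_{I_i}D(T_i,s)\,ds\Big)^2\ge cN^{1/5}e^{-C(T_i-t_i)/u_i}\,m_i .$$

Here $c$ and $C$ do not depend on $N$. Fix $N$, depending only on $a$, large enough for Lemma 5 and such that

$$\tfrac14\log(cN^{1/5})\ge3C+1 .$$

A unit interval with scale $u$ contains at least $1/(4u)$ blocks. Its blocks therefore increase $\log m_i$ by a total of at least $1/u\ge\lambda N^{-10N-1}$. There are $\lfloor T\rfloor-1\ge T/3$ unit intervals, so

$$a^2\,\mathbb Ev_T^2\ge\exp\big(-1+\tfrac13N^{-10N-1}\lambda T\big).$$

After enlarging $\lambda_0$, this gives $\ell(T)\ge\exp(c\lambda T)$. Together with Section S5.1, it proves Theorem 5. ∎
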